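\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bx}{\bar{x}}
\newcommand{\bu}{\bar{u}}
\newcommand{\by}{\bar{y}}
\newcommand{\Xp}{\bar{\mathcal{X}}_p}
\newcommand{\Up}{\bar{\mathcal{U}}_p}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Acl}{A_{\mathrm{cl}}}

\title{A Short Proof of the Layered Multirate Control Guarantee\\ for Constrained Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
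In a layered control architecture, a slow planner steers a coarse model while a fast controller makes the actual system follow it. For linear systems, Stamouli, Tsiamis, Morari, and Pappas build a tracking controller from solutions of two regulator equations and two matrix inequalities, and tighten the planner's constraints accordingly. Their main theorem states that, if the planner respects the tightened constraints, the tracking error obeys an explicit bound and the output constraints hold at the planning times. When the controller's state feedforward term vanishes, the input constraints also hold at every fast sampling time. We prove this theorem, with the same constants, by an induction whose step is one triangle inequality and one scalar estimate. The argument comes from tube-based control and needs no simulation functions. It also gives a smaller input gain in the tracking bound. We take the constraint margins to be balls, where the original statement has spheres. The two versions are equivalent for convex constraint sets, and we show that the version with spheres can fail otherwise.
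\end{abstract}

\section{Introduction}\label{sec:intro}
Layered architectures divide a constrained control problem between a planner, which acts slowly on a simplified model, and a tracking controller, which acts quickly on a detailed one. Since tracking is in general inexact, a plan that is safe for the first model may be unsafe for the second. The planner must therefore leave a margin, and the basic question is how large this margin should be. Stamouli, Tsiamis, Morari, and Pappas \cite{stamouli2025} give an explicit answer for linear systems with output and input constraints. They reach their main result \cite[Theorem~2]{stamouli2025} in three stages: a tracking bound for abstract simulation functions, a verification that a quadratic form is such a function, and a propagation of the constraints.\footnote{All numbering and comments refer to the arXiv version of \cite{stamouli2025}.}

In this paper, we replace the first two stages with a single estimate. We measure the tracking error in the norm defined by the quadratic form, without squaring it. In this norm the feedback is a contraction and the planner's input is a bounded perturbation, so the triangle inequality keeps the error in a fixed ellipsoid. We make three contributions:
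\begin{itemize}
\item We give a short, self-contained proof of \cite[Theorem~2]{stamouli2025}, with the same controller and precision (Theorem~\ref{thm:main}). The hypotheses are those of \cite{stamouli2025}, with the unit spheres in the margins read as unit balls (Remark~\ref{rem:balls}).
\item The same proof lowers the input gain in the tracking bound, whenever it is nonzero, by a factor between $1$ and $\sqrt{2}$ (Corollary~\ref{cor:gain}).
\item We show by scalar examples that the abstract tracking bound \cite[Lemma~1]{stamouli2025}, which our proof avoids, is false as stated, and that spheres do not suffice for nonconvex constraints.
\end{itemize}

The proofs are collected in Appendix~\ref{app:proofs}. Subsections~\ref{app:lemma} and~\ref{app:theorem} contain the entire proof of the main theorem.
\medskip

\noindent\textbf{Related Work.} The form of the controller is due to Girard and Pappas \cite{girard2009}, who work in continuous time and already use the unsquared weighted norm of the error. Discrete-time designs based on similar matrix inequalities appear in \cite{lavaei2017,zhong2024}. Ellipsoidal relations between a system and its abstraction, preserved from one step to the next, are used for stochastic systems in \cite{haesaert2017,zhong2023}. The multirate theorem, its error recursion, and the deduction of the constraints from the error bound are taken from \cite{stamouli2025}.

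The shortest complete earlier argument that we know of combines \cite{stamouli2025} with its stochastic sequel \cite{stamouli2026}. One takes the dissipation inequality for the squared error derived in the former and iterates it as in the latter, which bypasses \cite[Lemma~1]{stamouli2025}. Most of the work lies in deriving that inequality. In contrast, our proof does not need it (see Remark~\ref{rem:comparison}).

The technique we use is standard in robust predictive control, and we claim no novelty for it. Constraints are tightened by an invariant error set in \cite{mayne2005}, and tubes whose radius follows a recursion $s^+=\rho s+w$ are used in \cite{kohler2021}. Our observation is that this elementary estimate already implies the precision of \cite{stamouli2025}, and with it the whole theorem. The care that conditional decrease inequalities require in discrete time is also known, from the theory of input-to-state stability \cite{jiang2001,grune2014}.
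\medskip

\noindent\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm and the matrix norm it induces, and $\cB^d$ for the closed unit ball of $\R^d$. A positive definite matrix $M$ defines the norm $\norm{e}_M=\norm{M^{1/2}e}$. Sums and linear images of sets are taken elementwise.

\section{Problem Formulation}\label{sec:problem}
We adopt the setting of \cite{stamouli2025}. The lower and higher layers contain the systems:
\[
\Sigma:\ \dot x=Ax+Bu,\quad y=Cx,
\qquad\qquad
\bar\Sigma:\ \dot{\bx}=\bar A\bx+\bar B\bu,\quad \by=\bar C\bx,
\]
where $x\in\R^n$, $u\in\R^m$, $\bx\in\R^{\bar n}$, $\bu\in\R^{\bar m}$, and $y,\by\in\R^p$. The input $u$ is updated with period $T_L$ and the input $\bu$ with period $T_H$, and each is held constant between updates. The mission lasts for a time $T$, and both $T_H/T_L$ and $T/T_H$ are positive integers.

A subscript $\ell\in\{0,\ldots,T/T_L\}$ denotes the value of a signal at time $\ell T_L$. We call each such $\ell$ a \emph{low-level step}, and also a \emph{high-level step} if $\ell T_L$ is a multiple of $T_H$. Both inputs are constant between consecutive low-level steps, so:
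\begin{equation}\label{eq:sampled}
x_{\ell+1}=A_Lx_\ell+B_Lu_\ell,\qquad
\bx_{\ell+1}=\bar A_L\bx_\ell+\bar B_L\bu_\ell,
\end{equation}
where $A_L=\exp(AT_L)$, $B_L=\int_0^{T_L}\exp(As)B\,ds$, and $\bar A_L,\bar B_L$ are defined likewise.

The output and input of $\Sigma$ are to be kept in sets $\cY\subseteq\R^p$ and $\cU\subseteq\R^m$. The planner is given nonempty subsets $\Xp$ and $\Up$ of the state and input constraint sets of $\bar\Sigma$. The initial pair $(\bx_0,x_0)$ lies in a compact set $\cI$, with $\bx_0\in\Xp$. As in \cite{stamouli2025}, the planner is arbitrary, except that it enforces its constraints at the high-level steps. Because its input is held, this gives:\footnote{As in \cite{stamouli2025}, we include inputs at the final time $T$, although they do not affect the trajectories on $[0,T]$.}
\begin{equation}\label{eq:planner}
\bx_\ell\in\Xp\ \text{ at every high-level step},\qquad
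\bu_\ell\in\Up\ \text{ at every low-level step}.
\end{equation}
We fix $\bu_{\max}>0$ such that $\norm{\bu}\le\bu_{\max}$ for all $\bu\in\Up$.

\begin{problem}[Certification of the Layered Design]\label{problem}
For the controller and planning constraints of \cite{stamouli2025}, bound $\norm{\by_\ell-y_\ell}$ and verify the constraints of $\Sigma$, using no property of the planner other than \eqref{eq:planner}.
\end{problem}

Section~\ref{sec:tracking} recalls the controller and bounds its error. Section~\ref{sec:constraints} recalls the planning constraints, and Section~\ref{sec:main} combines the two.

\section{Output Tracking via an Invariant Ellipsoid}\label{sec:tracking}
The controller is built from the following data, which are those of \cite[Theorem~1]{stamouli2025}.

\begin{assumption}\label{ass:design}
The matrices $P\in\R^{n\times\bar n}$, $Q\in\R^{m\times\bar n}$, $K\in\R^{m\times n}$, the positive definite matrix $M\in\R^{n\times n}$, and the scalar $\lambda\in(0,1/2)$ satisfy:
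\begin{align}
CP&=\bar C, & P\bar A_L&=A_LP+B_LQ,\label{eq:regulator}\\
C^{\top}C&\preceq M, & \Acl^{\top}M\Acl&\preceq(1-2\lambda)M,\label{eq:lmi}
\end{align}
where $\Acl=A_L+B_LK$.
\end{assumption}

Suitable $K$, $M$, and $\lambda$ exist whenever $(A_L,B_L)$ is stabilizable (see Appendix~\ref{app:existence}). Given an arbitrary $R\in\R^{m\times\bar m}$, the tracking controller is:
\begin{equation}\label{eq:controller}
u_\ell=R\bu_\ell+Q\bx_\ell+Ke_\ell,\qquad e_\ell:=x_\ell-P\bx_\ell.
\end{equation}
With $D:=B_LR-P\bar B_L$, the input gain and tracking precision of \cite{stamouli2025} are:
\begin{equation}\label{eq:precision}
\gamma=\frac{\sqrt{1-\lambda}}{\lambda}\,\norm{M^{1/2}D},\qquad
\varepsilon=\max\Big\{\max_{(\bx,x)\in\cI}\norm{x-P\bx}_M,\ \gamma\bu_{\max}\Big\}.
\end{equation}

\begin{lemma}[Invariant Error Ellipsoid]\label{lem:invariance}
Let Assumption~\ref{ass:design} hold, and consider \eqref{eq:sampled} under the controller \eqref{eq:controller}. If $(\bx_0,x_0)\in\cI$ and $\norm{\bu_\ell}\le\bu_{\max}$ for all $\ell$, then $\norm{e_\ell}_M\le\varepsilon$ for all $\ell$.
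\end{lemma}

In one step, the feedback multiplies $\norm{e_\ell}_M$ by at most $\sqrt{1-2\lambda}$, and the planner's input adds at most the fraction $\lambda/\sqrt{1-\lambda}$ of $\varepsilon$. The lemma holds because these two numbers sum to at most one.

\begin{remark}\label{rem:comparison}
The argument in \cite{stamouli2025} works with $V_\ell=\norm{e_\ell}_M^2$. It expands $V_{\ell+1}$, bounds the cross term, splits that bound by Young's inequality with the weight $(1-\lambda)/\lambda$, and rescales the second inequality in \eqref{eq:lmi}. The outcome is:
\[
V_{\ell+1}\le\frac{1-2\lambda}{1-\lambda}\,V_\ell+\frac{1}{\lambda}\,\norm{M^{1/2}D}^2\norm{\bu_\ell}^2.
\]
This is then weakened to a conditional decrease property and passed to a separate proof by contradiction. Iterating the inequality directly, as in \cite[Theorem~1]{stamouli2026}, removes the last stage but keeps the others. Without the square there is no cross term, so the expansion, the choice of weight, and the rescaling all disappear.
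\end{remark}

\section{Constraint Propagation}\label{sec:constraints}
The error enters the output of $\Sigma$ through $Ce_\ell$ and its input through $Ke_\ell$. The planning constraints of \cite[Proposition~1]{stamouli2025} reserve room for these two terms.

\begin{assumption}\label{ass:margins}
The sets $\Xp$ and $\Up$ satisfy:
\begin{align}
\bar C\Xp+\varepsilon\cB^p&\subseteq\cY,\label{eq:marginY}\\
R\,\Up+Q\Xp+\varepsilon KM^{-1/2}\cB^n&\subseteq\cU.\label{eq:marginU}
\end{align}
\end{assumption}

\begin{remark}\label{rem:balls}
In \cite{stamouli2025}, these inclusions are written with Minkowski differences, and with unit spheres in place of $\cB^p$ and $\cB^n$. A ball is the convex hull of its sphere, so the two versions are equivalent when $\cY$ and $\cU$ are convex. In particular, the tightening of polyhedra in \cite[Section~4]{stamouli2025}, which is applied there to nonconvex sets one convex piece at a time, produces margins that contain the full balls. For general sets, the argument in \cite{stamouli2025} needs balls as well, since the error may be smaller than $\varepsilon$. Section~\ref{sec:case} shows that the theorem is false if spheres are taken literally.
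\end{remark}

\section{The Layered Multirate Control Guarantee}\label{sec:main}
We can now state the main theorem of \cite{stamouli2025}, which settles Problem~\ref{problem}. None of the constraint sets is required to be convex.

\begin{theorem}[Tracking and Constraint Satisfaction]\label{thm:main}
In the setting of Section~\ref{sec:problem}, let Assumptions~\ref{ass:design} and~\ref{ass:margins} hold with $\varepsilon$ as in \eqref{eq:precision}. For every $(\bx_0,x_0)\in\cI$ with $\bx_0\in\Xp$ and every planner satisfying \eqref{eq:planner}, the controller \eqref{eq:controller} ensures that:
\begin{enumerate}[label=\roman*)]
\item $\norm{\by(t)-y(t)}\le\varepsilon$ for $t=0,T_L,\ldots,T$;
\item $y(t)\in\cY$ and $u(t)\in\cU$ for $t=0,T_H,\ldots,T$;
\item if $Q=0$, then $u(t)\in\cU$ for $t=0,T_L,\ldots,T$.
\end{enumerate}
\end{theorem}

The condition $Q=0$ in iii) is the one that \cite[Theorem~2]{stamouli2025} inherits from \cite[Proposition~1]{stamouli2025}; see also Remark~2 there. Theorem~\ref{thm:main} thus contains the conclusions of both results. The value of $\gamma$ enters our proof in only one inequality, and making that inequality tight improves the gain.

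\begin{corollary}[Smaller Input Gain]\label{cor:gain}
Let $\rho=\sqrt{1-2\lambda}$. Theorem~\ref{thm:main} remains true if $\varepsilon$ is defined, in both its hypotheses and its conclusions, with $\gamma$ replaced by:
\[
\gamma_\star=\frac{\norm{M^{1/2}D}}{1-\rho}.
\]
If $D\neq0$, then $1<\gamma/\gamma_\star<\sqrt2$.
\end{corollary}

\section{Case Study: A Pair of Integrators}\label{sec:case}
This section gives three examples, none of which is needed for the proof of Theorem~\ref{thm:main}. Consider the scalar systems $\dot x=u$, $y=x$ and $\dot{\bx}=\bu$, $\by=\bx$. Let $T_L=1$, $T_H=2$, $\cI=\{(0,0)\}$, $\Up=[-1,1]$, and $\bu_{\max}=1$, and let the planner apply $\bu_\ell=1$ throughout the mission. For $\lambda\in(0,1/2)$ and $\rho=\sqrt{1-2\lambda}$, Assumption~\ref{ass:design} holds with $P=M=1$, $Q=0$, and $K=\rho-1$. Choosing $R=2$ gives $D=1$ and $e_{\ell+1}=\rho e_\ell+1$, so:
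\begin{equation}\label{eq:example}
\by_\ell=\ell,\qquad y_\ell-\by_\ell=\frac{1-\rho^\ell}{1-\rho}.
\end{equation}

\noindent\textbf{Sharpness of the gain.} Take $\cY=\Xp=\R$, and let $\cU$ be a sufficiently large interval. The error in \eqref{eq:example} tends to $1/(1-\rho)=\gamma_\star\bu_{\max}$. Hence, for each $\lambda$, no factor smaller than $1/(1-\rho)$ in Corollary~\ref{cor:gain} is valid for all systems and mission lengths.
\medskip

\noindent\textbf{Spheres do not suffice.} Take $\lambda=3/8$, so that $\rho=1/2$ and $\varepsilon=\gamma=\sqrt{40}/3\in(2,3)$. Let $T=2$, $\Xp=\{0,2\}$, $\cU=[-4,4]$, and $\cY=\R\setminus(3,4)$. The planner satisfies \eqref{eq:planner}, and \eqref{eq:marginU} holds because $2+\varepsilon/2<4$. The closed set $\cY$ contains $y_0=0$ and the four points $\pm\varepsilon$ and $2\pm\varepsilon$, so \eqref{eq:marginY} holds with the sphere $\{-1,1\}$ in place of $\cB^1$. Nevertheless, \eqref{eq:example} gives $y(T_H)=7/2\notin\cY$.
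\medskip

\noindent\textbf{Conditional decrease does not suffice.} Lemma~1 of \cite{stamouli2025} concerns any continuous function $V(\bx,x)\ge\norm{\by-y}^2$ and any controller under which $V$ strictly decreases whenever $V>\gamma^2\norm{\bu_\ell}^2$. It asserts that $\norm{\by_\ell-y_\ell}\le\max\{\sqrt{V(\bx_0,x_0)},\gamma\bu_{\max}\}$. For the integrators above, take $V=(x-\bx)^2$ and $\gamma=1$, and replace \eqref{eq:controller} with:
\[
u_\ell=\bu_\ell-e_\ell+2\max\{|\bu_\ell|-|e_\ell|,0\}.
\]
Then $e_{\ell+1}=2\max\{|\bu_\ell|-|e_\ell|,0\}$, so $V$ drops to zero whenever $V>\bu_\ell^2$, and the hypotheses hold. However, $e_0=0$ and $\bu_0=1$ give $|\by_1-y_1|=2$, while the asserted bound is $1$. The proof in \cite{stamouli2025} does not control the step at which the error first leaves the sublevel set. Our Lemma~\ref{lem:invariance} shows that no such step occurs under the linear controller \eqref{eq:controller}.

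\section{Discussion and Future Work}
The guarantee of \cite{stamouli2025} rests on the invariance of one ellipsoid. The two sampling rates matter only in determining when the planner's state is known to lie in $\Xp$. If the planner enforces $\bx_\ell\in\Xp$ at every low-level step, the same proof gives both constraints of $\Sigma$ at every low-level step, for any $Q$.

The induction behind Corollary~\ref{cor:gain} works in any norm for which $\Acl$ is a contraction. It would be useful to know how much the margins can be reduced by choosing a polyhedral norm adapted to $\cY$ and $\cU$.

\appendix
\bigskip
\noindent\textbf{\Large Appendix}

\section{Proofs}\label{app:proofs}
\subsection{Proof of Lemma~\ref{lem:invariance}}\label{app:lemma}
By \eqref{eq:sampled}, \eqref{eq:controller}, and \eqref{eq:regulator}:
\[
e_{\ell+1}=A_Lx_\ell+B_L(R\bu_\ell+Q\bx_\ell+Ke_\ell)-(A_LP+B_LQ)\bx_\ell-P\bar B_L\bu_\ell=\Acl e_\ell+D\bu_\ell.
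\]
We have $\norm{e_0}_M\le\varepsilon$ by \eqref{eq:precision}. If $\norm{e_\ell}_M\le\varepsilon$, then bounding the first term below by \eqref{eq:lmi} and the second by \eqref{eq:precision} gives:
\begin{equation}\label{eq:step}
\norm{e_{\ell+1}}_M\le\norm{\Acl e_\ell}_M+\norm{M^{1/2}D}\,\bu_{\max}
\le\Big(\sqrt{1-2\lambda}+\frac{\lambda}{\sqrt{1-\lambda}}\Big)\varepsilon.
\end{equation}
The factor in parentheses is at most $1$, because it is the inner product of the unit vectors $(\sqrt{1-\lambda},\sqrt{\lambda})$ and $(\sqrt{1-2\lambda},\sqrt{\lambda})/\sqrt{1-\lambda}$. The lemma follows by induction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
By \eqref{eq:planner} and Lemma~\ref{lem:invariance}, $\norm{e_\ell}_M\le\varepsilon$ at every low-level step. Since $CP=\bar C$ and $C^\top C\preceq M$, we get $\norm{y_\ell-\by_\ell}=\norm{Ce_\ell}\le\norm{e_\ell}_M\le\varepsilon$, which is i). This bound and \eqref{eq:controller}, with $Ke_\ell=KM^{-1/2}(M^{1/2}e_\ell)$, give:
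\[
y_\ell\in\bar C\bx_\ell+\varepsilon\cB^p,\qquad
u_\ell\in R\,\Up+Q\bx_\ell+\varepsilon KM^{-1/2}\cB^n.
\]
At a high-level step $\bx_\ell\in\Xp$, so \eqref{eq:marginY} and \eqref{eq:marginU} give ii). If $Q=0$, then $Q\bx_\ell=0\in Q\Xp$ at every low-level step, so \eqref{eq:marginU} gives iii). \qed

\subsection{Proof of Corollary~\ref{cor:gain}}
With $\gamma_\star$ in place of $\gamma$, we have $\norm{M^{1/2}D}\,\bu_{\max}\le(1-\rho)\varepsilon$. The last bound in \eqref{eq:step} becomes $\rho\varepsilon+(1-\rho)\varepsilon=\varepsilon$, and the two proofs above are otherwise unchanged. If $D\ne0$, substituting $\lambda=(1-\rho^2)/2$ gives:
\[
\Big(\frac{\gamma}{\gamma_\star}\Big)^2=\frac{2(1+\rho^2)}{(1+\rho)^2}=1+\Big(\frac{1-\rho}{1+\rho}\Big)^2,
\]
which lies in $(1,2)$ because $0<\rho<1$. \qed

\section{Existence of the Matrices \texorpdfstring{$M$ and $K$}{M and K}}\label{app:existence}
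Theorem~\ref{thm:main} takes a solution of \eqref{eq:lmi} as given. For completeness, we recover its existence for stabilizable $(A_L,B_L)$, which is \cite[Lemma~2]{stamouli2025}, from the classical Lyapunov series. Choose $K$ and $\rho\in(0,1)$ such that the spectral radius of $\Acl$ is less than $\rho$. Let $W=C^\top C+I$, where $I$ is the identity matrix, and set:
\[
\lambda=\frac{1-\rho^2}{2}\in(0,1/2),\qquad
M=\sum_{k=0}^{\infty}\rho^{-2k}(\Acl^k)^{\top}W\Acl^k.
\]
The series converges because $\Acl/\rho$ has spectral radius less than one. Its terms are positive semidefinite, so $M\succeq W\succ C^\top C$. Shifting the index gives $\Acl^\top M\Acl=\rho^2(M-W)\preceq(1-2\lambda)M$.

\end{document}
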